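\documentclass[aps,pra,twocolumn,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\tbf}[1]{\textbf{#1}}
\newcommand{\tit}[1]{\textit{#1}}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\head}[1]{\par\medskip\noindent\tbf{#1}\ }
\newcommand{\pf}{\par\smallskip\tit{Proof:}\ }
\newcommand{\done}{\ $\Box$\par\medskip}

\begin{document}

\title{Every causal structure certified interesting by the entropic method\\ supports a quantum-classical gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A causal structure with hidden nodes is called `interesting' if its classical distributions obey constraints beyond conditional independence. This is necessary for a quantum-classical gap, but the gaps themselves have largely been found one graph at a time. We prove that, for graphs of any size, the usual entropic certificate of interestingness is sufficient. Suppose some distribution satisfies the conditional independences of a graph but violates an inequality derived by the entropic method, whether Shannon or non-Shannon, with or without fine-graining on exogenous variables. Then the graph admits a quantum distribution with no classical model. We deduce this from a simulation theorem: in a graph that has no gap for any finite alphabets, $n$ copies of any distribution satisfying the conditional independences can be generated exactly by classical mechanisms whose sources have total correlation $o(n)$. The proof is non-constructive. The quantum distribution may need large alphabets, and need not violate the original inequality.
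\end{abstract}

\maketitle

\section{Introduction}

A causal graph works like a wiring diagram for an experiment. It records which parts of the apparatus can influence which others, and says nothing about what travels along the hidden wires. For some diagrams the omission is harmless. For others, as Bell discovered \cite{BELL}, quantum systems in the hidden wires produce statistics that classical variables cannot. Such a graph has a \tit{quantum-classical gap}, and one would like to know which graphs these are.

Henson, Lal and Pusey (HLP) approached the question through a necessary condition \cite{HLP}. Quantum models obey the same observed conditional independence (CI) relations as classical ones. A gap is therefore possible only if the classical distributions obey some further constraint, in which case HLP call the graph \tit{interesting}. They reduced the candidates with at most six nodes to 21 graphs, and showed most of these to be interesting by means of entropic inequalities. Pienaar \cite{PIE} settled the last three with a `fine-grained' inequality, whose entropies are conditioned on particular values of an exogenous variable. He also put forward a graphical test, the Skeleton method, based on work of Evans \cite{EVANS16}. Further tests were developed in Refs. \cite{EVANS23,KAPW}.

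These tests show only that a graph \tit{might} support a gap, since the distribution violating the constraint need not be quantum. Actual gaps have required separate arguments, for the Triangle scenario \cite{FRITZ}, the instrumental scenario \cite{CHAV18,VH} and the unrelated confounders scenario \cite{LAUAND}. Building on these, and on announced work of Fox and co-workers, Khanna, Pusey and Colbeck recently completed the list for graphs of up to six nodes \cite{KPC}. Lauand \tit{et al.} ask whether every non-trivial causal network has a gap \cite{LAUAND}.

In this paper we show that the entropic certificates already imply a gap, for every graph. The same holds for the Skeleton method. The reason is that a graph without a gap has almost no constraints left: it can generate many copies of \tit{any} distribution obeying its CI relations, provided that its sources may be correlated by a vanishing amount per copy.

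The argument has two main ideas. The first is to take a classical model and let two nodes perform a Bell test, using everything they know as their measurement settings. If there is no gap, the result again has a classical model. A counting argument shows that in the new model some node must know substantially more than before. Repeating the test produces a node that knows all the variables around it. The second idea is that such a node can complete a sample from which only its own variable is missing. A fixed stock of incomplete samples, replenished after each use, then yields as many complete samples as we like.

Sec. \ref{Sec:defs} gives the definitions and states the main theorems. Sec. \ref{Sec:node} constructs the well-informed node. Sec. \ref{Sec:shape} uses it to constrain the shape of a graph without a gap, and Sec. \ref{Sec:sim} proves the main theorems. Sec. \ref{Sec:end} concludes. Two explicit Bell arguments are deferred to the Appendix.

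\section{Definitions and statement of the problem \label{Sec:defs}}

A \tit{GDAG} is a finite directed acyclic graph whose nodes are either observed or hidden \cite{HLP}. Observed variables take values in finite alphabets of unrestricted size. We write $\scr{C}$ and $\scr{Q}$ for the observed distributions with a classical and a quantum model respectively, and $\scr{I}$ for those satisfying the observed CI relations given by d-separation. Then $\scr{C}\subseteq\scr{Q}\subseteq\scr{I}$ \cite{HLP}. An observed node with no parents, observed or hidden, is \tit{exogenous}.

\head{Definition 1: gap.} A GDAG is \tit{interesting} if $\scr{C}\neq\scr{I}$. It has a \tit{gap} if $\scr{C}\neq\scr{Q}$. Thus `no gap' means that $\scr{C}=\scr{Q}$ for all finite alphabets.
\medskip

We mostly work with the \tit{canonical form} of a GDAG. It has an arrow $a\to b$ whenever the original has a directed path from $a$ to $b$ with no observed interior node. It has one parentless hidden node, called a \tit{source}, for each maximal set of observed nodes with a hidden common cause. We also give each observed node a private source. These changes preserve $\scr{C}$ and $\scr{I}$ \cite{EVANS16}. A quantum model of the canonical form can be run on the original graph by relaying systems and values along the hidden paths. Hence if a GDAG has no gap, neither does its canonical form. Graphs are canonical from now on, except where we say `GDAG'.

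In a quantum model each source distributes a state among its children. Each observed node measures what it receives, in a way that may depend on the outputs of its observed parents. In a classical model the sources are independent random variables, which may be taken finite \cite{RGW}. The output of a node is then a deterministic \tit{response function} of its \tit{view}, meaning the values of its sources and the outputs of its observed parents. A \tit{run} is an assignment of possible values to the sources.

From here on, `node' and `parent' refer to observed nodes unless stated otherwise. We write $a\leftrightarrow b$ if $a$ and $b$ share a source, and $a\Rightarrow b$ if $a\to b$ or $a\leftrightarrow b$. Two nodes are \tit{adjacent} if $a\Rightarrow b$ or $b\Rightarrow a$. A \tit{clique} is a set of pairwise adjacent nodes. A \tit{district} is a connected component of the relation $\leftrightarrow$, and $W(D)$ denotes a district $D$ together with all parents of its members.

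The graph $G[B]$ keeps the nodes in $B$, the arrows among them, and all sources with a child in $B$. If $G$ has no gap then $G[B]$ has none, as one sees by making the other nodes constant.

\head{Definition 2: correlated sources.} If the sources $\Lambda=(\Lambda_U)_U$ have an arbitrary joint distribution, their \tit{total correlation} is
\begin{equation}
\tau=\sum_U H(\Lambda_U)-H(\Lambda).
\end{equation}

This is the relative entropy between the joint distribution and the product of its marginals. Let $X,Y,Z$ be functions of the sources such that $X$ and $Y$ are independent given $Z$ under the product distribution. Then
\begin{equation}\label{eq:tau}
I(X:Y|Z)\leq\tau .
\end{equation}
Indeed, relative entropy decreases under processing, and $I(X:Y|Z)$ is the least relative entropy to a distribution obeying that CI relation.

We next formalise the entropic method \cite{BC,CLG,PIE,WC17}. A \tit{setting} $\mathbf a$ fixes the values of some exogenous nodes, possibly none, and leaves the others to follow their usual distribution.

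\head{Definition 3: entropic certificate.} Take a GDAG and a finite list of settings. Introduce an unknown $h_{\mathbf a}(S)$ for each setting $\mathbf a$ and each set $S$ of nodes, observed or hidden, that $\mathbf a$ does not fix. Impose the following constraints.

\noindent (E1) Each $h_{\mathbf a}$ lies in the closure of the set of Shannon entropy vectors. That is, it obeys all linear information inequalities, Shannon and non-Shannon.

\noindent (E2) $h_{\mathbf a}$ gives $I(X:Y|Z)=0$ whenever $X$ and $Y$ are d-separated by $Z$ together with the fixed nodes.

\noindent (E3) $h_{\mathbf a}(S)=h_{\mathbf a'}(S)$ whenever the two settings treat alike every exogenous node that belongs to $S$ or is an ancestor of $S$.

An \tit{entropic certificate} consists of an inequality among the observed entropies that follows from (E1)--(E3), together with a distribution $P\in\scr{I}$ that violates it. The fixed values are required to have positive probability under $P$.
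\medskip

The empty setting alone gives the ordinary entropic method. The settings $A=0$ and $A=1$ give, for example, Pienaar's inequality \cite{PIE}
\begin{align}
&I_0(E:D)-I_0(F:D)\nonumber\\
&\qquad+I_1(F:D)-I_1(E:D)\leq H(D).\label{eq:pienaar}
\end{align}
A certificate proves that $\scr{C}\neq\scr{I}$. Our problem is whether it also proves that $\scr{C}\neq\scr{Q}$, and the main results are as follows.

\head{Theorem 1: simulation.} Let a GDAG have no gap, let $P\in\scr{I}$, and let $A$ be its set of exogenous nodes. For each $n$ there are response functions on the canonical form, and a joint distribution of the sources with entropy $O(n)$ and total correlation $o(n)$, with the following property. If $A$ is set to any sequence $(a_1,\dots,a_n)$ of values with $P(a_i)>0$, the other outputs are distributed exactly as $\prod_i P(\,\cdot\,|a_i)$. In particular, drawing the $a_i$ from private sources gives exactly $P^{\otimes n}$.

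\head{Theorem 2: certificates imply gaps.} Every GDAG that has an entropic certificate has a quantum-classical gap.

\section{Samplers and the well-informed node \label{Sec:node}}

\subsection{Preliminaries}

We will need to generate the variables in a set $B$ while keeping certain later nodes informed of the result.

\head{Definition 4: listeners.} A pair $(B,L)$ of disjoint sets of nodes is \tit{admissible} if $L$ is empty, or if there is a node $z\notin B\cup L$ such that:

\noindent (i) $v\Rightarrow\ell$ for all $v\in B\cup\{z\}$ and $\ell\in L$;

\noindent (ii) no arrow leads from $L$ to $B\cup\{z\}$;

\noindent (iii) there is no $b\in B$ with $z\Rightarrow b$.

\noindent We call the members of $L$ \tit{listeners} and $z$ the \tit{switch}. We write $\Lambda_B$ for the sources with a child in $B$.
\medskip

An admissible pair stays admissible when $B$ shrinks. The switch lets us question the listeners one at a time.

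\head{Lemma 1: imitating the switch.} Consider a classical model on $G[B\cup L\cup\{z\}]$ in which the output of $z$ is uniform on $s$ values and independent of the outputs of $B$. Let $\zeta$ be a value of $z$ at which all listeners except $\ell$ always output a blank. Then $\ell$ can compute a value, using only its parents in $B$, its sources in $\Lambda_B$ and private randomness, with this property. For every value of $\Lambda_B$, with probability at least $1/s$, it is the output of $\ell$ in some run with that value of $\Lambda_B$ and with $z=\zeta$.

\pf The outputs of $B$ are functions of $\Lambda_B$. The output of $z$ is a function of those outputs and of sources outside $\Lambda_B$. Its distribution given $\Lambda_B$ therefore equals its distribution given the outputs of $B$, which is uniform. Let $\ell$ draw all sources outside $\Lambda_B$ afresh, and evaluate its response function as though $z=\zeta$ and the other listeners were blank. With probability $1/s$ these assumptions are true in the run formed by $\Lambda_B$ and the fresh values.\done

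All objects below depend on a parameter $n$, which is taken large, while the graph stays fixed. We write $x\gtrsim y$ for $x\geq 2^{-o(n)}y$.

\head{Definition 5: sampler.} Let $(B,L)$ be admissible. Let $T$ be a nonempty set of joint outputs for $B$, over alphabets of size $2^{O(n)}$. A \tit{sampler} for $T$ consists of:

\noindent (i) a classical model on $G[B]$ with uniformly distributed sources, whose set of runs we call $\Omega$;

\noindent (ii) for each listener, a \tit{guess} computed from its parents in $B$ and its sources in $\Lambda_B$;

\noindent (iii) a set $\Sigma\subseteq\Omega$ of runs whose outputs are distinct elements of $T$, in which every listener guesses the entire output correctly, and such that
\begin{equation}
|\Sigma|\gtrsim\max(|T|,|\Omega|).
\end{equation}
The sampler is \tit{clean} if no run in $\Sigma$ shares its output with another run in $\Omega$.
\medskip

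Samplers for two sets, run side by side, form a sampler for their product. A uniformly random run in $\Sigma$ has
\begin{equation}\label{eq:sigma}
\tau\leq\log|\Omega|-\log|\Sigma|=o(n),
\end{equation}
and its output has entropy $\log|T|-o(n)$.

\head{Lemma 2: thinning the sources.}

\noindent (a) Suppose a classical model gives each output in a set $Y$ probability at least $\rho$, where $\log(1/\rho)=O(n)$. Then each source can be restricted to a subset of its values so that $O(1/\rho)$ runs remain, and they produce at least $|Y|/\poly(n)$ different elements of $Y$.

\noindent (b) Any sampler can be made clean by restricting its sources and replacing $\Sigma$ by a subset of size $\gtrsim|\Sigma|$.

\pf (a) We treat the $m$ sources in turn. Suppose the first $j$ have been restricted to at most $K_1,\dots,K_j$ values. Suppose also that each surviving $y\in Y$ has been assigned values of these sources, given which it has probability at least $\rho_j=2^{-j}K_1\cdots K_j\,\rho$.

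Let $g_y\in[0,1]$ be the probability of $y$ given these values and the next source. Its mean is at least $\rho_j$. Splitting the mean into dyadic ranges, we find a power of two $K\leq2/\rho_j$ with
\begin{equation*}
\Pr\left(g_y\geq K\rho_j/2\right)\geq 1/(2JK),
\end{equation*}
where $J=O(n)$ is the number of such powers. A single choice $K=K_{j+1}$ works for a fraction $1/J$ of the surviving $y$. Draw $K$ independent values of the next source. Each of these $y$ finds a value with $g_y\geq\rho_{j+1}$ with probability at least $1/(4J)$, so some draw serves that fraction of them.

After $m$ steps each surviving $y$ is the output of a remaining run. Since $\rho_m\leq1$, we have $K_1\cdots K_m\leq2^m/\rho$.

(b) Put $s=2|\Omega|/|\Sigma|=2^{o(n)}$. At least half the runs in $\Sigma$ share their output with at most $s$ runs. Keep each value of each source independently with probability $p=1/(2s)$. Such a run survives with probability $p^m$. Given that it does, each rival survives with probability at most $p$. On average, then, at least $p^m|\Sigma|/4$ runs of $\Sigma$ survive without a rival.\done

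The next lemma adapts the subsampling idea of Katz and Trevisan for locally decodable codes \cite{KT}.

\head{Lemma 3: choosing few labels.} Take $X$ disjoint classes of at least $N$ elements each. Every element carries one label of each of $r$ kinds, and there are at most $KX$ labels of each kind, where $K\geq1$. Then there is a set of at most $5rX$ labels such that at least $X/2^r$ classes each contain at least $N/(16K)^r$ elements whose labels all lie in the set.

\pf We treat the kinds in turn. It suffices to choose at most $5X$ labels of the current kind so that half of the remaining classes keep a fraction $1/(16K)$ of their remaining elements.

Choose the most frequent label of each remaining class. In addition, choose every label independently with probability $1/K$. Consider a class with $M$ remaining elements in which every label has frequency below $M/(16K)$. The number of its elements whose label is randomly chosen has mean $M/K$ and variance at most $M^2/(16K^2)$. By Chebyshev's inequality it falls below $M/(2K)$ with probability at most $1/4$.

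By Markov's inequality, more than half the classes fail with probability at most $1/2$, and more than $4X$ labels are randomly chosen with probability at most $1/4$. Some choice avoids both events.\done

\subsection{The quantum test}

Our Bell test is a variant of the distributed Deutsch--Jozsa correlations \cite{BCT}. As in nondeterministic quantum communication \cite{DEWOLF}, what matters is that an outcome has probability exactly zero when two vectors are orthogonal.

Let $q$ be the power of $16$ with $n^{20}\leq q<16n^{20}$, and put $t=q^{3/4}$. For a sign pattern $\phi:\mathbb F_q^2\to\{\pm1\}$ and a polynomial $f$ over $\mathbb F_q$ of degree less than $n$, define
\begin{equation}
\langle\phi,f\rangle=\sum_{i\in\mathbb F_q}\phi(i,f(i)).
\end{equation}

\head{Lemma 4: zeros are hard to avoid.} Fix $t$ distinct polynomials of degree less than $n$, and choose $\phi$ uniformly. For large $n$, the probability that all $t$ sums $\langle\phi,f\rangle$ are nonzero is at most $2^{-n^3}$.

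\pf The graphs of two of the polynomials meet in fewer than $n$ points. So each graph shares at most $tn\leq q/2$ points with the others. By Hoeffding's inequality, the sum over the shared points of every graph is at most $\sqrt q$ in absolute value, except with probability $2t\exp(-q^{1/4}/2n)$.

Fix signs on the shared points with this property. The sums over the private points of the different graphs are independent. Each has between $q/2$ and $q$ terms, and has the same parity as the corresponding shared sum because $q$ is even. By Stirling's formula it cancels that sum with probability at least $c/\sqrt q$, for an absolute constant $c>0$. No cancellation occurs with probability at most $\exp(-cq^{1/4})$. Since $q^{1/4}\geq n^5$, the bound follows.\done

\subsection{Derivation of the well-informed node}

\head{Theorem 3: one node knows its district.} Let $G$ have no gap, let $(B,L)$ be admissible, and let $D$ be a district of $G[B]$. If $T$ has a sampler, then it has a sampler in which, on $\Sigma$, the view of some node $w\in D$ determines the outputs of all nodes of $W(D)$. Here $W(D)$ is taken in $G[B]$, and $w$ may depend on $n$.

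\pf By Lemma 2(b) we may start with a clean sampler. Given a run in $\Sigma$ and nodes $u,v\in D$, count the runs of $\Sigma$ in which both $u$ and $v$ have the same views as in the given run. Round the count down to a power of two, $N_{uv}$, and put $N_v=N_{vv}$. There are only $\poly(n)$ possible tables $(N_{uv})$. So the table is constant on a set $\Sigma_1$ of at least $|\Sigma|/\poly(n)$ runs, and we use these constant values. Let $w$ minimise $N_w$, and fix $\delta>0$.

\smallskip
\tit{Claim.} If $N_w>2^{\delta n}N_{wu}$ for some $u\in D$, then $T$ has a clean sampler whose corresponding numbers satisfy
\begin{equation}\label{eq:progress}
\min_{v\in D}N'_v\leq2^{-\delta n/|D|+o(n)}N_w .
\end{equation}

The claim implies the theorem. For each $n$, apply it for as long as its hypothesis holds. Since $1\leq N_w\leq|T|=2^{O(n)}$, this stops after a number of steps bounded independently of $n$. At that point each view of $w$ occurs in $\Sigma_1$ with at most $2N_w/N_{wu}\leq2^{\delta n+1}$ views of any $u\in D$. For each view of $w$, keep only the most frequent tuple of views of $D$. This retains a fraction at least $2^{-|D|(\delta n+1)}$ of $\Sigma_1$. The view of $w$ now determines all views in $D$, and hence all outputs in $W(D)$. Letting $\delta$ tend to zero sufficiently slowly with $n$ gives the required sampler.

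We prove the claim in five steps. Name the different views of $u$ on $\Sigma$ by different polynomials of degree less than $n$, which is possible because $q^n\geq|T|$. Let $Y$ be the set of outputs of $\Sigma_1$. Each $y\in Y$ comes from a unique run. It therefore determines a view $x(y)$ of $w$ and a polynomial $f(y)$.

\smallskip
\tit{Step 1: choosing the test.} An \tit{entry} is a record consisting of a node $v\in D$, outputs for $v$ and its parents in $B$, and an index below $2^{n^{3/2}}$ for each source of $v$. There are at most $2^{n^2}$ possible entries.

A set $\scr E$ of entries \tit{certifies} $y\in Y$ if one can give an index to each source of $D$ so that, for every $v\in D$, the entry formed from $y$ and these indices lies in $\scr E$. A view $x$ of $w$ is \tit{rich} for $\scr E$ if the certified outputs with $x(y)=x$ carry at least $t$ different polynomials $f(y)$. Put $\kappa=5|D|2^{|D|}$. A nonempty $\scr E$ is \tit{economical} if it has at least $|\scr E|/\kappa$ rich views.

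Choose an independent uniform sign pattern $\phi_x$ for each view $x$. Call $y$ \tit{allowed} if $\langle\phi_{x(y)},f(y)\rangle\neq0$. By Lemma 4, the probability that some economical set certifies only allowed outputs is at most
\begin{equation*}
\sum_{j\geq1}2^{n^2j}\,2^{-n^3j/\kappa}=o(1).
\end{equation*}
Any given $y$ is allowed with probability at least $1-1/\sqrt q$. We can therefore fix the signs so that at least half of $Y$ is allowed, and \tit{every economical set certifies an output that is not allowed}.

\smallskip
\tit{Step 2: a quantum model.} Run the sampler, and add the following test. Choose a path $w=v_0\leftrightarrow\dots\leftrightarrow v_h=u$ in $D$. Let a source on each link supply a maximally entangled state of local dimension $d=q^2$. Each interior node tests whether its two systems are in the maximally entangled state, as in entanglement swapping \cite{SWAP}. Node $w$ tests for the unit vector $\phi_x/q$, where $x$ is its view. Node $u$ tests for the uniform superposition over the graph of the polynomial $f$ naming its view. Views that do not occur on $\Sigma$ are treated arbitrarily.

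Each node on the path appends to its output a flag saying whether its test succeeded. Children ignore the flags. All tests succeed with probability
\begin{equation}
d^{\,1-2h}\,q^{-3}\,\langle\phi_x,f\rangle^2 .
\end{equation}
Write $\hat y$ for $y$ with all flags showing success, and $P^*$ for the resulting distribution. Because the sampler is clean, $P^*(\hat y)=0$ if $y\in Y$ is not allowed, and $P^*(\hat y)\geq1/(|\Omega|\,\poly(n))$ if it is.

If there are listeners, let the switch output an independent uniform bit for each of them. A listener learns its bit through an arrow or a shared source. It outputs its guess if the bit is $1$, and a blank otherwise.

\smallskip
\tit{Step 3: a new sampler.} There is no gap, so this distribution has a classical model $M'$. It restricts to a model on $G[B]$. Apply Lemma 2(a) to the outputs $\hat y$ with $y$ allowed. We are left with at most $|\Omega|\,\poly(n)$ runs. Among them is a set $\Sigma'$ of at least $|\Sigma|/\poly(n)$ runs with distinct outputs of this form.

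When $B$ outputs $\hat y$ with $y\in Y$, a listener whose bit is $1$ outputs $y$ with certainty, again by cleanliness. Lemma 1 thus gives each listener a randomised guess that is right with probability at least $2^{-|L|}$ in each run of $\Sigma'$. The listeners' private randomness is independent. Some fixed value of it therefore makes all guesses right on a fraction at least $2^{-|L|^2}$ of $\Sigma'$, and we keep those runs.

Finally, let all nodes drop their flags and respond as though their parents' flags showed success, and apply Lemma 2(b). The result is a clean sampler for $T$. We still call its distinguished set $\Sigma'$. Its outputs lie in $Y$, and $|\Sigma'|\gtrsim|\Sigma|$. Each source has $2^{O(n)}$ values. After numbering these, the view and output of a node $v\in D$ in a run of $\Sigma'$ form an entry. We call such entries \tit{genuine}.

\smallskip
\tit{Step 4: genuine entries certify only allowed outputs.} Let a set of genuine entries certify $y$. Let $S$ be an initial segment of a topological order of $B$. No source has children both in $D$ and in $B\setminus D$. So in the quantum model, and also in $M'$,
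\begin{equation}\label{eq:factor}
P^*(\hat y_S)=\alpha(S\cap D)\,\alpha(S\setminus D).
\end{equation}
Here $\alpha(R)$ is the probability, in the model concerned, that all nodes of $R$ respond according to $\hat y$ when the values received from their parents are set according to $\hat y$.

In $M'$ the first factor is positive for every $S$, because the certifying indices are source values that make all of $D$ respond correctly. In the quantum model the second factor is positive for every $S$, because $y$ is an output of the old sampler and the nodes outside $D$ ignore the flags.

Now add nodes to $S$ one at a time. If the new node is in $D$, Eq. \eqref{eq:factor} for $M'$ shows that $P^*(\hat y_S)$ stays positive. Otherwise Eq. \eqref{eq:factor} for the quantum model shows this. Hence $P^*(\hat y)>0$, and $y$ is allowed. By Step 1, no set of genuine entries is economical.

\smallskip
\tit{Step 5: counting.} Define $\Sigma_1'$ and $N'_v$ for the new sampler as we did for the old. Group the runs of $\Sigma'_1$ by the \tit{old} view $x(y)$ of their output. There are at most $|\Sigma|/N_w$ groups, each with fewer than $2N_w$ runs. The groups with at least $|\Sigma'_1|N_w/(2|\Sigma|)$ runs cover at least half of $\Sigma'_1$. Their number is therefore
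\begin{equation*}
X\geq|\Sigma'_1|/(4N_w).
\end{equation*}
Within a group each polynomial occurs fewer than $2N_{wu}$ times. So each of these $X$ groups contains at least
\begin{equation*}
N=\frac{|\Sigma'_1|\,N_w}{4|\Sigma|\,N_{wu}}\geq2^{\delta n-o(n)}
\end{equation*}
runs with different polynomials. Take such runs as the classes in Lemma 3, with their $|D|$ genuine entries as labels.

A node $v$ has at most $|\Sigma'|/N'_v$ entries on $\Sigma'_1$. The lemma thus applies with
\begin{equation*}
K=\max\Big(1,\ \poly(n)\,N_w\big/\min_vN'_v\Big).
\end{equation*}
If $N/(16K)^{|D|}\geq t$, it yields at most $5|D|X$ genuine entries with at least $X/2^{|D|}$ rich views. That would be an economical set, contrary to Step 4. Since $t=\poly(n)$, we conclude that $K\geq2^{\delta n/|D|-o(n)}$, which is Eq. \eqref{eq:progress}.\done

\section{The shape of a graph without a gap \label{Sec:shape}}

We need two facts that come from explicit Bell arguments. Both are proved in the Appendix.

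\head{Lemma 5: a confounded ancestor.} Suppose $a$ and $b$ are distinct and not adjacent, $a\Rightarrow w\leftrightarrow b$, and $w$ is an ancestor of $b$. Then $G$ has a gap.

\head{Lemma 6: a source for the listeners.} Let $G$ have no gap, let $(B,L)$ be admissible, and let $b\in B$. Then a single source of $b$ is shared with every listener that is not a child of $b$.

\head{Lemma 7: non-adjacent nodes are separated.} If $G$ has no gap, then any two non-adjacent nodes $a,b$ are d-separated by the set $S$ of all other observed ancestors of $a$ or $b$.

\pf Suppose some path between them is unblocked given $S$. Every interior node of the path is an ancestor of $a$ or $b$. Each observed interior node thus lies in $S$, and must be a collider. The path therefore has the form $a\Rightarrow v_1\leftrightarrow\dots\leftrightarrow v_k\Leftarrow b$ with $k\geq1$.

Let $B$ consist of these nodes, with no listeners. Let $T$ allow arbitrary $n$-bit strings at $a$ and $b$, and give the $v_i$ one-letter alphabets. Private sources provide a sampler for $T$. By Theorem 3, applied to the district containing the $v_i$, there is a sampler in which some node $w$ knows both strings.

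Suppose that neither $w=a$ nor $a\Rightarrow w$. Then the view of $w$ and the output of $a$ are functions of disjoint sets of sources. By Eqs. \eqref{eq:tau} and \eqref{eq:sigma} their mutual information on $\Sigma$ is $o(n)$, whereas it must be $n-o(n)$. The same reasoning applies to $b$. As $a$ and $b$ are not adjacent, $w$ must be one of the $v_i$, with $a\Rightarrow w\Leftarrow b$.

Now $w$ is an ancestor in $G$ of one of the two, say $b$. Acyclicity forces $w\leftrightarrow b$, and Lemma 5 gives a gap.\done

\head{Corollary 1: the Skeleton method.} Let $G$ and $G'$ have the same observed d-separation relations but different adjacencies, and suppose $\scr{C}=\scr{I}$ for $G'$. Then $G$ has a gap.

\pf Adjacent nodes cannot be d-separated. By Lemma 7, the d-separation relations of a graph without a gap therefore determine its adjacencies. Since $G'$ has no gap, $G$ must have one.\done

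Khanna \tit{et al.} corrected the e-separation test of Ref. \cite{PIE}, replacing it by a search for non-adjacent nodes that cannot be d-separated \cite{KAPW}. By Lemma 7, that test also implies a gap.

Given a topological order, let $D(v)$ be the district of $v$ in the graph induced by $v$ and all earlier nodes. Let $W(v)$ be $D(v)$ together with the parents of its members.

\head{Theorem 4: a good order.} A graph with no gap has a topological order in which every node $v$ is adjacent to all other nodes of $W(v)$.

\pf It suffices to find a childless node adjacent to all other nodes of $W(D)$, where $D$ is its district. We can then put it last, delete it and repeat.

Let $D$ be any district, and let $T$ allow an arbitrary $n$-bit string $Y_v$ at every node of $G$. By Theorem 3 there is a sampler in which some $w\in D$ knows all the strings in $W(D)$. We pass to a subsequence of $n$ on which $w$ is constant.

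Let $a,b\in W(D)$ be non-adjacent, with $S$ as in Lemma 7, and suppose that $w\in S\cup\{a,b\}$. Let $w$ append to its output its computed value of $Y_a\oplus Y_b$. On $\Sigma$, the strings have joint entropy within $o(n)$ of the maximum. The mutual information between the outputs of $a$ and $b$, given those of $S$, is therefore now at least $n-o(n)$. This contradicts Lemma 7 and Eqs. \eqref{eq:tau} and \eqref{eq:sigma}. So $w$, and each of its descendants in $W(D)$, is adjacent to all other nodes of $W(D)$.

Among $w$ and its descendants in $D$, choose a node $s_D$ with no descendant in $D$. It is adjacent to all other nodes of $W(D)$, and has no child in $W(D)$. If $s_D$ has a child at all, that child lies in another district $D'$. Then $s_D\in W(D')$, so $s_D$ is adjacent to $s_{D'}$, and the only possibility is $s_D\to s_{D'}$. By acyclicity, some $s_D$ is childless.\done

\section{Classical simulation and entropic inequalities \label{Sec:sim}}

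Throughout the proofs in this section, $G$ has no gap.

\subsection{Cliques}

Fix finite alphabets for the nodes of $B$. A \tit{type class} is the set of all sequences of joint values in which each joint value $x$ occurs a prescribed number $n_x$ of times. Each node outputs its own component of the sequence.

\head{Lemma 8: sampling a type class.} Let $(B,L)$ be admissible, with $B$ a clique. Then every family of type classes $T$ of length at most $n$ has a sampler.

\pf We use induction on $|B|$, the empty case being trivial. Fix an integer $r$, and let $R$ be the type class with counts $\lfloor n_x/r\rfloor$. Any $r$ elements of $R$, followed by a fixed tail of bounded length, form an element of $T$. By Stirling's formula, $|R|^r\gtrsim|T|$.

For $v\in B$, let $R_v$ be obtained from $R$ by deleting the component of $v$. This is a type class on $B\setminus\{v\}$. By induction it has a sampler, which we regard as a sampler on $B$ with $v$ silent. We claim that, for every fixed $j$,
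\begin{equation}\label{eq:stock}
T_j=R^{\,j}\times\prod_{v\in B}R_v
\end{equation}
has a sampler. This is clear for $j=0$.

Suppose $T_j$ has a sampler. Let $D$ be the district in $G[B]$ of the last node of $B$ in a topological order. Every node of $B\setminus D$ is a parent of that node, so $W(D)=B$. By Theorem 3, we may assume that some node $w$ knows the entire output on $\Sigma$. In particular it knows the element of $R_w$.

By symmetry, every element of $R_w$ has the same number of completions to an element of $R$. Add a uniform index for these completions to the source of $w$ given by Lemma 6. Let $w$ append the indexed completion to its output, which the other nodes of $B$ ignore. Each listener learns the completion, either from $w$ directly or from the index. The sizes of $\Sigma$, $\Omega$ and the target set all grow by the same factor. We have thus turned the factor $R_w$ into $R$. Running a fresh sampler for $R_w$ alongside gives a sampler for $T_{j+1}$.

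Now take the sampler for $T_r$, and keep the runs of $\Sigma$ in which the factor $\prod_vR_v$ takes its most frequent value. Build this value into the response functions and guesses, and stop outputting it. This costs a factor of at most $\prod_v|R_v|\leq2^{cn/r}$, with $c$ independent of $r$. After appending the tail, we have
\begin{equation*}
|\Sigma|\gtrsim2^{-cn/r}\max(|T|,|\Omega|).
\end{equation*}
Let $r$ tend to infinity sufficiently slowly with $n$.\done

\head{Lemma 9: exact samples on a clique.} Let $(B,L)$ be admissible, with $B$ a clique, and let $p$ be a distribution on $B$. There is a model on $G[B]$, with correlated sources, whose output is exactly $p^{\otimes n}$ and in which every listener always guesses correctly. The guesses may also use the listeners' private sources. All the sources together have entropy $O(n)$ and total correlation $o(n)$.

\pf Applying Lemma 8 to the worst type class of each length shows that its $o(n)$ term can be taken uniform over types. Permutations of the $n$ positions act transitively on a type class $T$. A randomly permuted copy of the outputs of $\Sigma$ thus contains any given element of $T$ with probability $2^{-o(n)}$. Hence $2^{o(n)}$ permuted copies cover $T$, as in Ahlswede's covering argument \cite{AHL}.

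Draw $X^n$ from $p^{\otimes n}$. Let $J$ specify its type and a permuted copy containing it, so that $H(J)=o(n)$. Let $\lambda\in\Sigma$ be the run that, after this permutation, produces $X^n$. Give each source $U$ in $\Lambda_B$ the value $(J,\lambda_U)$, and give $J$ to the private source of each listener. Knowing $J$, all nodes can run the appropriate permuted sampler.

These sources determine $X^n$, so
\begin{equation*}
\tau\leq O(H(J))+\mathbb E\log|\Omega|-H(X^n).
\end{equation*}
We have $\log|\Omega|\leq\log|T|+o(n)$. Also $\mathbb E\log|T|$ is the entropy of $X^n$ given its type, which is at most $H(X^n)$. Hence $\tau=o(n)$. The entropy of the sources is at most $H(J)+\mathbb E\log|\Omega|=O(n)$.\done

\subsection{Derivation of the simulation}

We now prove Theorem 1. Use the order of Theorem 4. In any topological order, $v$ is d-separated from the earlier nodes outside $W(v)$ by $W(v)\setminus\{v\}$ \cite{TP,RICH}. Every $P\in\scr{I}$ therefore factorises as
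\begin{equation}\label{eq:markov}
P(x)=\prod_vP\big(x_v\,\big|\,x_{W(v)\setminus\{v\}}\big),
\end{equation}
where probabilities conditioned on null events are chosen arbitrarily.

\smallskip
\tit{Blocks.} Let $v^+$ be the first node after $v$ with $v\in D(v^+)$, if there is one. The later nodes $\ell$ with $v\in D(\ell)$ are exactly $v^+,v^{++},\dots$, and the sets $D(\cdot)$ and $W(\cdot)$ increase along this chain.

Say that $v^+$ \tit{continues} $v$ if $W(v^+)=W(v)\cup\{v^+\}$. A node cannot continue two different nodes, since $v$ is the last element of $W(v)$. The nodes thus split into maximal chains in which each node continues the previous one. We call these chains \tit{blocks}.

For a block $B=\{b_1,\dots,b_r\}$, put $\In(B)=W(b_1)\setminus\{b_1\}$. Then
\begin{equation}\label{eq:block}
W(b_j)=\In(B)\cup\{b_1,\dots,b_j\}.
\end{equation}
So $B$ is a clique, and Eq. \eqref{eq:markov} becomes $P=\prod_Bp_B(x_B|x_{\In(B)})$. If we order the blocks by their first elements, $\In(B)$ lies in earlier blocks. Each exogenous node is a block by itself, with no inputs.

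Let $L(B)=\{b_r^+,b_r^{++},\dots\}$. We check that $(B,L(B))$ is admissible. If $b_r^+$ exists, it does not continue $b_r$. So there is a node $z\in W(b_r^+)\setminus W(b_r)$ earlier than $b_r^+$. Each $\ell\in L(B)$ is later than $B\cup\{z\}$ and has $B\cup\{z\}\subseteq W(\ell)$. This gives conditions (i) and (ii) of Definition 4.

For condition (iii), let $b\in B$. An arrow $z\to b$ would put $z$ in $W(b_r)$. So would $z\leftrightarrow b$ with $z$ earlier than $b_r$. If $z\leftrightarrow b$ with $z$ later than $b_r$, then $b_r\in D(z)$, contradicting the definition of $b_r^+$.

\smallskip
\tit{Sources.} Put $m=\lfloor\sqrt n\rfloor$. For each non-exogenous block $B$ and each value $\xi$ of $\In(B)$, prepare $\lfloor n/m\rfloor$ copies of the model of Lemma 9 for $p_B(\,\cdot\,|\xi)^{\otimes m}$, with listeners $L(B)$. Also prepare $m$ single samples of $p_B(\,\cdot\,|\xi)$, and write them into every source. All these ingredients are independent of each other and of the values given to $A$. Total correlation is additive over independent ingredients, so
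\begin{equation*}
\tau=(n/m)\,o(m)+O(m)=o(n).
\end{equation*}
The entropy of the sources is $O(n)$.

\smallskip
\tit{Outputs.} We define the outputs block by block. Consider the positions $i\leq n$ at which $\In(B)$ has the value $\xi$. Fill them in order, $m$ at a time, with the outputs of the copies prepared for $(B,\xi)$. Fill the remaining positions, of which there are fewer than $m$, with the single samples. The ingredients for $B$ are independent of the earlier blocks. The outputs therefore have exactly the distribution $\prod_iP(\,\cdot\,|a_i)$.

It remains to show that each node $v$ can compute its output from its view. Let $B$ be its block. It is enough that $v$ can compute the outputs of $\In(B)$, for it then knows which ingredient to use at each position. We show this for each $u\in\In(B)$, by induction along the order.

If $u\notin D(v)$, then $u$ is adjacent to $v$ but shares no source with it, so $u\to v$. If $u\in D(v)$, then $v$ is a listener for the block $B'$ of $u$. The last node of $B'$ lies in $W(v)$, and hence in $\In(B)$ by Eq. \eqref{eq:block}. It follows that $\In(B')\subseteq\In(B)$, and these nodes are all earlier than $u$. By induction, $v$ knows which ingredient $B'$ used at each position. As a listener, it recovers the output of each complete copy from its sources and its parents in $B'$. It knows the single samples already. This completes the proof of Theorem 1.\done

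\subsection{Derivation of the gap}

We now prove Theorem 2. Let a GDAG have no gap, and let $P\in\scr{I}$. We show that the observed entropies of $P$ extend to a solution of (E1)--(E3). Then $P$ violates no consequence of these constraints, so there is no certificate.

Transfer the model of Theorem 1 to the original GDAG as follows. Generate each source at a corresponding hidden common cause, and treat the private sources as local noise. Let each hidden node hold the values of all its parents, observed or hidden, together with any source generated there.

For a setting $\mathbf a$, let each fixed exogenous node repeat its value $n$ times. Let each of the others output $n$ independent samples from its private source. The joint distribution of the sources is the same for every setting. Let $h^{(n)}_{\mathbf a}(S)$ be the resulting entropy of $S$ divided by $n$. These numbers are bounded, so they have limits $h_{\mathbf a}(S)$ along a subsequence. For observed sets $S$, they equal the entropies of $P$ under the setting $\mathbf a$.

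The closure of the set of entropy vectors is a cone \cite{YEUNG}, which gives (E1). With independent sources we would have a classical model of the GDAG, so Eq. \eqref{eq:tau} and $\tau=o(n)$ give (E2). Each node is a fixed function of the sources and of its exogenous ancestors, which gives (E3).\done

\subsection{Discussion}

Each of HLP's 21 graphs has an entropic certificate. Most are in Ref. \cite{HLP}. The Bell scenario has the Braunstein--Caves inequality \cite{BC}, the Triangle has the inequality of Ref. \cite{FRITZ}, and the last three are those of Ref. \cite{PIE}. Theorem 2 turns these certificates into a single proof that all 21 graphs have a gap, recovering the classification completed in Ref. \cite{KPC}. For a larger graph, finding a certificate is now enough, and no quantum strategy has to be devised.

Theorem 1 also gives a criterion that does not mention entropic inequalities. Replace its sources by independent ones with the same marginals. By monotonicity of relative entropy, every graph without a gap satisfies
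\begin{equation}\label{eq:regular}
\lim_{n\to\infty}\frac1n\,\inf_{P'\in\scr{C}}D_{\mathrm{KL}}\big(P^{\otimes n}\,\big\|\,P'\big)=0
\end{equation}
for all $P\in\scr{I}$. Any method showing that the relative entropy from $P^{\otimes n}$ to the classical set grows linearly, for some $P\in\scr{I}$, therefore establishes a gap.

The results have three limits. First, we have not proved that every interesting graph has a gap. Our theorems leave room for gapless graphs with constraints that an $o(n)$ correlation among the sources can evade. Second, Theorem 2 covers the inequalities derivable from (E1)--(E3). It makes no claim about an entropic inequality that holds on $\scr{C}$ without following from them. Third, the proof shows that one of a sequence of quantum distributions has no classical model, without saying which. That distribution need not violate the inequality in the certificate. Indeed, in some graphs with a gap, ordinary entropy vectors cannot tell classical and quantum models apart \cite{WC16}.

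\section{Conclusions \label{Sec:end}}

Entropic inequalities and the Skeleton method have been used to select candidates for a quantum-classical gap. We have shown that every graph selected by the entropic method of Definition 3, or by the Skeleton method, has one. If all quantum distributions of a graph are classical, then repeated Bell tests force information to collect at single nodes. This is enough to simulate many copies of any distribution obeying the graph's CI relations, with a vanishing amount of source correlation per copy.

It would be useful to make the argument quantitative, by bounding the alphabet size and noise tolerance of a non-classical quantum distribution in terms of the certificate. It also remains to understand the interesting graphs that satisfy Eq. \eqref{eq:regular} for every $P\in\scr{I}$. They are the only ones in which being interesting and having a gap can differ.

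\appendix*

\section{Two uses of the magic square}

We use the following property of the magic square \cite{MERMIN,PERES,ARAVIND}. Two parties share a suitable entangled state. One chooses a column $j\in\{1,2,3\}$ and obtains three bits of odd parity. The other chooses a row $m\in\{1,2,3\}$ and obtains three bits of even parity. The results always agree where the row meets the column. By contrast, any $3\times3$ table with even rows has an even column.

\medskip
\tit{Proof of Lemma 5.} The smallest cases are the instrumental and unrelated confounders scenarios, whose gaps are known \cite{CHAV18,VH,LAUAND}. The following argument treats all cases together.

A \tit{question} is a pair $(j,c)$, where $j$ is a column and $c$ is a string of three bits with odd parity. There are $12$ questions. An even row $r$ with number $m$ \tit{answers} the question if $r_j=c_m$.

Two odd strings of three bits agree in some position. So a party who measures column $j$ can always name an $m$ for which the other party's row will answer the question. On the other hand, for any three fixed even rows there is a question that none of them answers: take an even column $j$ of their table, and let $c$ be its complement.

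Let $K$ be large, put $M=K^4$, and let $F$ assign a question to each pair in $\{1,\dots,M\}^2$. Consider this quantum model. Node $a$ outputs a uniform symbol $s\in\{1,\dots,M\}$, which $w$ learns because $a\Rightarrow w$. Node $b$ outputs an independent uniform symbol $s'$ taken from the source it shares with $w$. Node $w$ measures the column of the question $F(s,s')$, and outputs a suitable $m$. The nodes on a directed path from $w$ to $b$ copy $m$. If $a$ lies on this path, it outputs $m$ as well as $s$. Node $b$ measures row $m$ and adds the result to its output. All other nodes are constant.

Suppose this distribution has a classical model. Let $\alpha$ and $\beta$ be the sources of $a$ and of $b$, which are disjoint. All parents of $a$ and $b$ output $m$ or a constant. Thus $\alpha$ determines three symbols $s_m$, and $\beta$ determines three symbols $s'_m$ and three even rows $r^m$. In every run, for the $m$ that occurs, $r^m$ answers $F(s_m,s'_m)$.

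Take independent copies $\alpha_1,\dots,\alpha_K$ and $\beta_1,\dots,\beta_K$. Complete each pair $(\alpha_i,\beta_k)$ to a run using fresh values of the other sources. Call a symbol of $\alpha_i$ \tit{unshared} if it is not a symbol of any other $\alpha_{i'}$, and likewise for the $\beta_k$. The symbol output by $a$ in run $(i,k)$ is uniform, and independent of the $\alpha_{i'}$ with $i'\neq i$. It is therefore shared with probability at most $3K/M$. The same holds for $b$.

Since $6K^3/M<1$, there is a choice of copies for which all $K^2$ runs use unshared symbols. We obtain a list of $6K$ symbols and $3K$ rows with the following property:

\smallskip
\noindent $(*)$ For each pair $(i,k)$ there is an $m$ such that $s_m(\alpha_i)$ and $s'_m(\beta_k)$ are unshared, and $r^m(\beta_k)$ answers the question that $F$ assigns to them.
\smallskip

Now fix any such list of symbols and rows, and choose $F$ uniformly at random. The arguments of $F$ formed from unshared symbols are different for different pairs $(i,k)$, and each pair has at most three of them. With probability at least $12^{-3}$, all of a pair's arguments are assigned a question that no row of $\beta_k$ answers. These events are independent for different pairs. So the probability that some list has property $(*)$ is at most
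\begin{equation*}
M^{6K}\,4^{3K}\,\big(1-12^{-3}\big)^{K^2}.
\end{equation*}
This is less than $1$ for large $K$. Hence, for some $F$, the quantum distribution has no classical model.\done

\tit{Proof of Lemma 6.} We certify a measurement setting by having other nodes copy it, following Fritz \cite{FRITZ} (see also Ref. \cite{KPC}).

Suppose the lemma fails. Let $L'$ be a minimal set of listeners, none a child of $b$, such that no source of $b$ is shared with all of them. Each of them shares some source with $b$, so $|L'|\geq2$. Choose $k\in L'$. By minimality, some source of $b$ is shared with all of $L'\setminus\{k\}$.

Consider this quantum model on $G[\{b,z\}\cup L']$. The source just mentioned holds a uniform string $J\in\{1,2,3\}^r$. Nodes $b$ and $k$ share $r$ magic square states. Node $b$ measures column $J_i$ in the $i$th state, and outputs $J$ and all its results. The switch outputs independent uniform symbols, one for each listener in $L'$ and known to that listener. The symbol for $k$ lies in $\{0,1,2,3\}$, and the others are bits.

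A listener whose symbol is $0$ outputs a blank. Otherwise a listener $\ell\neq k$ outputs $J$, while $k$ measures the row named by its symbol in all $r$ states and outputs the results.

There is no gap, so this distribution has a classical model. Let $\Lambda_{b\ell}$ denote the sources shared by $b$ and $\ell$, and put $c=2^{-|L'|-1}$. Apply Lemma 1 to $(\{b\},L')$. For every value of the sources of $b$, each $\ell\neq k$ can guess $J$ from $\Lambda_{b\ell}$ with probability at least $c$. Bounding the entropy by the cross-entropy of this guess gives
\begin{equation}\label{eq:guess}
H(J|\Lambda_{b\ell})\leq\log(1/c)\qquad(\ell\neq k).
\end{equation}
For sets $\Gamma,\Gamma'$ of independent sources, the Shannon inequalities give $H(J|\Gamma\cap\Gamma')\leq H(J|\Gamma)+H(J|\Gamma')$. No source belongs to all the $\Lambda_{b\ell}$, so $H(J)\leq\sum_{\ell\in L'}H(J|\Lambda_{b\ell})$. With Eq. \eqref{eq:guess}, this gives
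\begin{equation}\label{eq:upper}
I(J:\Lambda_{bk})\leq(|L'|-1)\log(1/c).
\end{equation}

Now let $k$ use Lemma 1 three times independently, once for each row. It obtains $r$ tables with even rows. Let $E_i$ be the first even column of the $i$th table. With probability at least $c^3$, all three attempts agree with the results of $b$. In that case column $J_i$ of the $i$th table is odd, so $E_i\neq J_i$ for every $i$.

If $E=(E_i)$ were independent of $J$, this last event would have probability $(2/3)^r$. Since $E$ is computed from $\Lambda_{bk}$ and private randomness, monotonicity of relative entropy gives
\begin{equation*}
I(J:\Lambda_{bk})\geq c^3\,r\log(3/2)-1 .
\end{equation*}
For large $r$ this contradicts Eq. \eqref{eq:upper}.\done

\end{document}
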